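# Monotone Lipschitz extensions of relaxed cocoercive mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relaxed $(\mu,\nu)$-cocoercive, $s$-Lipschitz mappings given on a subset of a real Hilbert space of dimension at least two. For $\mu>0$ and $\nu\ge\mu s^2$, such a mapping has a Lipschitz extension to the whole space that keeps the monotonicity constant $\nu-\mu s^2$, even when this constant is zero. We find the best Lipschitz constant of the extension up to an additive term $O(\nu)$. We also prove a converse. Among bounded classes of monotone mappings defined by a scaled relative graph, monotone extensions with a uniform Lipschitz constant exist exactly for the classes that satisfy a two-sided form of relaxed cocoercivity at the endpoint $\nu=\mu s^2$.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with $\dim H\ge2$, and $C$ is an arbitrary nonempty subset of $H$. The variational inclusion
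$$0\in Au+Mu \tag{1.1}$$
involves the single-valued mapping $A$ only on the domain of $M$, but convergence theorems for it often require $A$ on all of $H$. This leads to the following problem: given $A:C\to H$, find a monotone Lipschitz mapping $\tilde A:H\to H$ with $\tilde A=A$ on $C$. We call such an $\tilde A$ a monotone Lipschitz extension.

We use the following terms, where the inequalities are required for all $x,y\in C$.

1. $A$ is *$\rho$-monotone*, for real $\rho$, if $\langle Ax-Ay,x-y\rangle\ge\rho\|x-y\|^2$. It is *monotone* if this holds with $\rho=0$.
2. $A$ is *$\mu$-cocoercive*, for $\mu>0$, if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$.
3. $A$ is *relaxed $(\mu,\nu)$-cocoercive*, for $\mu,\nu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge-\mu\|Ax-Ay\|^2+\nu\|x-y\|^2 .$$

Takahashi and Takahashi [10] treated a generalized equilibrium problem with a cocoercive mapping on a closed convex set. Liu [5, Theorem 3.1] proved strong convergence of a hybrid projection method for a common solution of such a problem, the inclusion (1.1) and finitely many fixed point problems. In that theorem the mappings are relaxed $(\mu,\nu)$-cocoercive and $s$-Lipschitz on the whole space, and the step sizes are bounded by
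$$r^*(\mu,\nu,s)=\frac{2m}{s^2},\qquad m=\nu-\mu s^2. \tag{1.2}$$
We ask how much of this hypothesis can be carried from $C$ to $H$.

A mapping of this class is $m$-monotone, and for this reason relaxed cocoercivity is often regarded as strong monotonicity in another form; see Saeidi [9]. If $m<0$, the mapping need not be monotone, so we assume $m\ge0$.

The Lipschitz property can be extended by the theorem of Kirszbraun and Valentine [4, 11], and monotonicity by passing to a maximal monotone operator. Bauschke and Wang [3] gave constructive versions. Azagra, Le Gruyer and Mudarra [1] extended strongly bi-Lipschitz mappings. The closest result on keeping both properties is due to Ryu, Taylor, Bergeling and Giselsson.

**Theorem 1.1.** ([8, Section 2]) *Every $\mu$-cocoercive mapping on a subset of $H$ has a $\mu$-cocoercive extension to $H$. On the other hand, there is a monotone Lipschitz mapping on three points of $\mathbb R^2$ that has no monotone Lipschitz extension.*

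For $m>0$ our mappings are $(m/s^2)$-cocoercive, so Theorem 1.1 gives a monotone extension with Lipschitz constant $s^2/m$. Applied to $A-\rho I$, it gives a $\rho$-monotone extension for $0\le\rho<m$, with a bound that tends to infinity as $\rho\to m$. It gives nothing for $\rho=m$, and nothing at the endpoint $m=0$ of (1.2).

In this paper we show that this blow-up does not occur when $\mu>0$. For every $0\le\rho\le m$, the best Lipschitz constant of a $\rho$-monotone extension is
$$\Big(1+O\big(\nu^2/s^2\big)\Big)\frac{s^2}{\big(\sqrt{\nu-\rho}+\sqrt{\nu-\mu s^2-\rho}\,\big)^2} \tag{1.3}$$
as $\nu/s\to0$, uniformly in $\mu$ and $\rho$ (Theorem 3.2). The leading term is already necessary for compact convex domains (Theorem 3.3). Thus relaxed cocoercivity carries information that the constant $m$ does not.

We also prove that the endpoint is essentially the limit of any such theorem. Consider the inequality
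$$\langle Ax-Ay,x-y\rangle\ \ge\ \mu\,\Big|\,\|Ax-Ay\|^2-t^2\|x-y\|^2\Big|,\qquad x,y\in C, \tag{1.4}$$
where $\mu>0$ and $t\ge0$.

**Special cases.**

1. For $t=0$, (1.4) is cocoercivity.
2. For a $t$-Lipschitz mapping with $t>0$, it is relaxed $(\mu,\mu t^2)$-cocoercivity, that is, the case $m=0$.

Take any condition on the ratio $\|Ax-Ay\|/\|x-y\|$ and the angle between these two vectors that implies monotonicity and a Lipschitz bound. Theorem 3.1 shows that it guarantees monotone extensions with a uniform Lipschitz constant if and only if it implies (1.4) for some $\mu$ and $t$. The theorem also determines that constant within an absolute factor.

Finally, we return to the hypothesis of [5]. For $0<m<s$ we determine, within absolute factors, the worst-case loss in the bound (1.2) under extension. For $m=0$ we show that the hypothesis cannot in general be preserved with any constants.

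## 2. Preliminaries

We identify a fixed two-dimensional subspace of $H$ with $\mathbb C$. When two points $x,y$ are under discussion, $\Delta F$ means $Fx-Fy$.

**Definition 1.** ([7]) The *scaled relative graph* $\mathcal G(A)$ of $A:C\to H$ is the set of all $z\in\mathbb C$ such that, for some $x\ne y$ in $C$,
$$|z|=\frac{\|Ax-Ay\|}{\|x-y\|},\qquad \operatorname{Re}z=\frac{\langle Ax-Ay,x-y\rangle}{\|x-y\|^2}.$$

Thus $A$ is relaxed $(\mu,\nu)$-cocoercive and $s$-Lipschitz exactly when $\operatorname{Re}z+\mu|z|^2\ge\nu$ and $|z|\le s$ on $\mathcal G(A)$. For a mapping within $\mathbb C$, the set $\mathcal G(A)$ consists of the complex difference quotients and their conjugates.

**Definition 2.** A set $G\subset\{\operatorname{Re}z\ge0\}$ is *admissible* if it is nonempty, bounded and closed under conjugation. Let $E(G)\in[0,\infty]$ be the infimum of all $L$ such that every mapping $A$ on a subset of $H$ with $\mathcal G(A)\subset G$ has a monotone $L$-Lipschitz extension. Put
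$$s(G)=\sup_{z\in G}|z|,\qquad 
\Lambda(G)=\sup_{\substack{z,w\in G\\ |z|<|w|}}\frac{|w|^2-|z|^2}{\big(\sqrt{\operatorname{Re}w}+\sqrt{\operatorname{Re}z}\,\big)^2}.$$
An empty supremum is $0$, and a positive number divided by $0$ is $\infty$.

**Lemma 2.1.** ([4, 11]) *Every $L$-Lipschitz mapping from a subset of $H$ into $H$ has an $L$-Lipschitz extension to $H$.*

**Lemma 2.2.** ([2, 6]) *Every monotone subset of $H\times H$ lies in the graph of a maximal monotone operator $M$. The resolvent $J=(I+M)^{-1}$ is single-valued and defined on $H$, and both $J$ and $I-J$ are nonexpansive.*

All our lower bounds come from the next lemma. Like the example in Theorem 1.1, it uses three points of a plane.

**Lemma 2.3.** *Let $z,w\in\mathbb C$ have imaginary parts $\tau,\ell$ with $0\le\tau<\ell$. Put $x_1=1/(w-z)$ and $x_2=1/(\bar w-z)$, and define*
$$A_{z,w}(0)=0,\qquad A_{z,w}(x_j)=zx_j+1\quad(j=1,2).$$
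*Then $\mathcal G(A_{z,w})=\{z,\bar z,w,\bar w\}$. Suppose that $A_{z,w}$ has a $\rho$-monotone $L$-Lipschitz extension to $H$, and put $\alpha=\sqrt{\operatorname{Re}z-\rho}$ and $\beta=\sqrt{\operatorname{Re}w-\rho}$. Then $\alpha+\beta>0$ and*
$$L\ \ge\ \rho+\frac{\ell^2-\tau^2}{(\alpha+\beta)^2}-\beta(\alpha-\beta). \tag{2.1}$$
*In particular, if $\rho=0$, then*
$$L\ \ge\ \frac{|w|^2-|z|^2}{(\alpha+\beta)^2}. \tag{2.2}$$

*Proof.* We have $A_{z,w}(x_1)=wx_1$ and $A_{z,w}(x_2)=\bar wx_2$, which gives the first assertion. For the rest we may assume $\alpha,\beta>0$, since otherwise we can decrease $\rho$ and pass to the limit.

Put
$$h=\alpha^2-\beta^2,\qquad W=h^2+\ell^2-\tau^2,\qquad 
\pi_1=\frac{\ell+\tau}{2\ell|x_1|^2},\qquad \pi_2=\frac{\ell-\tau}{2\ell|x_2|^2}.$$
Since $1/x_1=-h+i(\ell-\tau)$ and $1/x_2=-h-i(\ell+\tau)$, these positive weights satisfy
$$\sum\pi_j|x_j|^2=1,\qquad \sum\pi_jx_j=-h,\qquad \sum\pi_j=W.$$
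Let $\tilde A$ be the extension and $B=\tilde A-\rho I$. Then $B$ is monotone, $Bx_j=(z-\rho)x_j+1$, and $\langle Bx_j,x_j\rangle=\beta^2|x_j|^2$. For real $y>0$ we get
$$0\le\sum\pi_j\langle By-Bx_j,y-x_j\rangle=(Wy+h)\langle By,1\rangle-(W-\alpha^2h)y+\beta^2.$$
Moreover $\langle By,1\rangle\le(L-\rho)y$, because $\tilde A0=0$. Choose $y=\beta(\alpha+\beta)/W$, so that $Wy+h=\alpha(\alpha+\beta)$. Dividing by $y(Wy+h)$ gives
$$L-\rho\ge\frac{W}{(\alpha+\beta)^2}-\alpha(\alpha-\beta),$$
which is (2.1).

If $\rho=0$, then $\ell^2-\tau^2=|w|^2-|z|^2+\alpha^4-\beta^4$. Hence the right side of (2.1) exceeds that of (2.2) by $\alpha(\alpha-\beta)^2/(\alpha+\beta)\ge0$. ∎

**Lemma 2.4.** *Let $0\le\beta<\alpha$ and suppose that $h=\alpha^2-\beta^2<1$. Put*
$$k=\min\Big\{\frac1{(\alpha+\beta)^2}+4\alpha\beta,\ \frac1h\Big\},\qquad 
\gamma=\sqrt{k+\beta^2},\qquad \sigma=\frac{1+kh}{k+h}.$$
*Then $k>1$ and $\sigma\le 2\alpha\gamma/(\alpha^2+\gamma^2)<1$.*

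*Proof.* Let $Q=(k^2-1)(1-h^2)$. We first show that $k>1$ and
$$(k+h)(1-kh)^2\le4\beta^2Q. \tag{2.3}$$
Both are clear if $k=1/h$. Otherwise put $d=(\alpha+\beta)^2$ and $e=1-h^2-hd$. Then $k=d+(1-h^2)/d$ and
$$0<1-kh=\Big(1-\frac hd\Big)e=\frac{2\beta e}{\sqrt d}.$$
Hence $0<e\le1-h^2$. Since $e/d=k-h-d$, we have
$$0<\frac{(k+h)e}{d}=k^2-1-d^2-dh<k^2-1.$$
These relations give $k>1$ and (2.3).

Now $(k-h)^2=Q+(1-kh)^2$, so (2.3) implies
$$(k+h)^2(k-h)^2\le Q\,(k+h+2\beta^2)^2.$$
Since $\gamma^2-\alpha^2=k-h>0$ and $\gamma^2+\alpha^2=k+h+2\beta^2$, it follows that
$$1-\sigma^2=\frac{Q}{(k+h)^2}\ge\Big(\frac{\gamma^2-\alpha^2}{\gamma^2+\alpha^2}\Big)^2>0.$$
This is the assertion. ∎

## 3. Main results

In both constructions below, we extend two different transforms of $A$ separately and then couple the two extensions. The first coupling is explicit and covers every class for which a uniform extension theorem is possible. The second solves an auxiliary variational inclusion and gives the sharp leading term for relaxed cocoercive mappings.

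**Theorem 3.1.** *For every admissible set $G$,*
$$\max\{\Lambda(G),s(G)\}\ \le\ E(G)\ \le\ 4\Lambda(G)+6s(G). \tag{3.1}$$
*Moreover, $E(G)<\infty$ if and only if there are $\mu>0$ and $t\ge0$ such that*
$$\operatorname{Re}z\ge\mu\,\big||z|^2-t^2\big|\qquad\text{for all }z\in G. \tag{3.2}$$
*If no such $\mu,t$ exist and $G$ has an interior point, then some mapping $A$ on a countable set, with $\mathcal G(A)\subset G$, has no monotone Lipschitz extension.*

*Proof.* Write $s=s(G)$ and $\Lambda=\Lambda(G)$. The case $s=0$ is trivial, so let $s>0$. There are four steps.

**Step 1.** *Every mapping satisfying (1.4) has a monotone extension with Lipschitz constant at most $2/\mu+4\mu t^2$.*

Put $q=\sqrt{1+4\mu^2t^2}$. Expanding the squares shows that (1.4) is equivalent to
$$\|\Delta(I-2\mu A)\|\ \le\ q\|x-y\|\ \le\ \|\Delta(I+2\mu A)\|. \tag{3.3}$$
By Lemma 2.1, $I-2\mu A$ has a $q$-Lipschitz extension $S$, and $(I+2\mu A)^{-1}$ has a $q^{-1}$-Lipschitz extension $R$. Define $\tilde A$ on $H$ by
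$$2\mu\tilde A=I-S+\frac{q^2}{2}\big(I-R\circ(2I-S)\big).$$
For $x\in C$ we have $R(2x-Sx)=R(x+2\mu Ax)=x$, so $\tilde Ax=Ax$.

For $x,y\in H$ put $\xi=x-y$, $b=\Delta S$ and $p=\Delta(R\circ(2I-S))$. Then $\|b\|\le q\|\xi\|$ and $q\|p\|\le\|2\xi-b\|$. Therefore
$$q^2\langle p,\xi\rangle\le\tfrac12\|2\xi-b\|^2+\tfrac12q^2\|\xi\|^2\le(2+q^2)\|\xi\|^2-2\langle b,\xi\rangle.$$
This says that $\langle\Delta\tilde A,\xi\rangle\ge0$. The triangle inequality gives
$$2\mu\|\Delta\tilde A\|\le\Big(1+q+\frac{q^2}2+\frac{q(2+q)}2\Big)\|\xi\|=(1+q)^2\|\xi\|\le2(1+q^2)\|\xi\|,$$
as required.

**Step 2.** *Condition (3.2) holds for some $\mu,t$ if and only if $\Lambda<\infty$, and the upper bound in (3.1) holds.*

If (3.2) holds, then $|w|^2-|z|^2\le(\operatorname{Re}w+\operatorname{Re}z)/\mu$ on $G$, so $\Lambda\le1/\mu$.

Conversely, let $\Lambda<\infty$ and put $N=2\Lambda+s$. Then
$$|w|^2-N\operatorname{Re}w\le|z|^2+N\operatorname{Re}z\qquad(z,w\in G).$$
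Let $t^2$ be the larger of $0$ and the supremum of the left side. Then $t\le s$, and (3.2) holds with $\mu=1/N$. Step 1 yields $E(G)\le2N+4s^2/N\le4\Lambda+6s$.

**Step 3.** *The lower bound in (3.1) holds.*

The mappings $0\mapsto0$, $1\mapsto w$ show that $E(G)\ge s$. Let $z,w\in G$ with $|z|<|w|$. We may take both imaginary parts nonnegative. If $\operatorname{Im}w\le\operatorname{Im}z$, the quotient in Definition 2 is at most $\operatorname{Re}w\le s$. Otherwise it is at most $E(G)$ by Lemma 2.3.

**Step 4.** *The last assertion holds.*

Let $\Lambda=\infty$, and let $G$ contain the open disc with center $z_0$ and radius $r$. By Step 3 there are three-point mappings $A_n:C_n\to\mathbb C$ with $\mathcal G(A_n)\subset G$ that have no monotone $n$-Lipschitz extension. Choose $\varepsilon_n>0$ such that $\varepsilon_n|x|<1/4$ and $\varepsilon_n|A_nx-z_0x|<r/4$ on $C_n$. Define
$$A(n+\varepsilon_nx)=z_0n+\varepsilon_nA_nx\qquad(n\ge1,\ x\in C_n).$$
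Difference quotients between distinct triples lie within $r$ of $z_0$, so $\mathcal G(A)\subset G$. A monotone $L$-Lipschitz extension of $A$ would, after translation and scaling, give one of every $A_n$. This is impossible. ∎

We turn to relaxed cocoercive mappings. If $C$ has at least two points, then $m\le s$, and $m=s$ forces $A-sI$ to be constant. We therefore assume $0\le m<s$. Let $c$ be the positive root of
$$\mu c^2+c=\nu.$$
Then $m<c<\min\{s,\nu\}$.

**Theorem 3.2.** *Let $\mu,\nu,s>0$ and $0\le\rho\le m=\nu-\mu s^2<s$. Put*
$$\alpha=\sqrt{c-\rho},\qquad \beta=\sqrt{m-\rho},\qquad K_\rho=\rho+\frac{s^2-m^2}{(\alpha+\beta)^2}.$$

*(a) Every relaxed $(\mu,\nu)$-cocoercive, $s$-Lipschitz mapping $A:C\to H$ has a $\rho$-monotone extension with Lipschitz constant at most*
$$K_\rho+2\alpha^2+4\alpha\beta+\beta^2\ \le\ K_\rho+7(c-\rho).$$

*(b) There is such a mapping on three points, independent of $\rho$, for which every $\rho$-monotone extension has Lipschitz constant at least*
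$$K_\rho-\beta(\alpha-\beta)\ \ge\ K_\rho-\tfrac14(c-\rho).$$

*Consequently, the best constant in (a) is given by (1.3) as $\nu/s\to0$. At the endpoint $\nu=\mu s^2$ it lies between $1/\mu+c$ and $1/\mu+3c$.*

*Proof.* In Steps 1–3 we multiply $A$ by a positive number so that $s^2-m^2=1$. The bound in (a) scales accordingly.

**Step 1.** *Reformulation of the hypotheses.*

Put $B=A-mI$ and $h=c-m=\alpha^2-\beta^2$. For $x,y\in C$ let $\xi=x-y$ and $b=\Delta B$. The hypotheses give
$$\langle b,\xi\rangle\ge\mu\big(s^2\|\xi\|^2-\|\Delta A\|^2\big)=\mu\big(\|\xi\|^2-\|b\|^2-2m\langle b,\xi\rangle\big)\ge0.$$
In particular $\|b\|\le\|\xi\|$. The equation for $c$ becomes $(1+2\mu m)h=\mu(1-h^2)$. Thus $0<h<1$ and
$$\langle b-h\xi,\ \xi+hb\rangle=(1-h^2)\langle b,\xi\rangle-h\big(\|\xi\|^2-\|b\|^2\big)\ge0. \tag{3.4}$$
Take $k,\gamma,\sigma$ from Lemma 2.4, and define on $C$
$$U=B-hI,\qquad V=kI-B,\qquad P=\frac{k^2-1}{k+h}\,(I+hB).$$
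Then $U+V=(k-h)I$ and $P-V=\sigma(kB-I)$. We have $\langle\Delta U,\Delta P\rangle\ge0$ by (3.4). We also have $\|\Delta(P-V)\|\le\sigma\|\Delta V\|$, because
$$\|k\xi-b\|^2-\|kb-\xi\|^2=(k^2-1)\big(\|\xi\|^2-\|b\|^2\big)\ge0.$$

**Step 2.** *Construction of the extension.*

By Lemmas 2.1 and 2.2, there are a $\sigma$-Lipschitz mapping $T:H\to H$ and a maximal monotone operator $M$ such that
$$T(Vx)=Px-Vx,\qquad Ux\in M(Px)\qquad(x\in C).$$
For $x\in H$, consider the following inclusion in the unknown $v$:
$$(k-h)x-v\in M(v+Tv). \tag{3.5}$$
With $J=(I+M)^{-1}$, it is equivalent to
$$v=(k-h)x-(I-J)\big((k-h)x+Tv\big).$$
The right side is a contraction in $v$, since $\sigma<1$. So (3.5) has a unique solution $v(x)$. Put
$$u(x)=(k-h)x-v(x),\qquad \tilde Ax=cx+u(x).$$
If $x\in C$, then $Vx$ solves (3.5). Hence $u(x)=Ux$ and $\tilde Ax=Ax$.

**Step 3.** *Proof of (a).*

Let $x\ne y$ in $H$ and $\xi=x-y$. Monotonicity of $M$ and Lemma 2.4 give
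$$\langle\Delta u,\Delta v\rangle\ge-\frac{2\alpha\gamma}{\alpha^2+\gamma^2}\,\|\Delta u\|\,\|\Delta v\|. \tag{3.6}$$
Write $\Delta\tilde A-\rho\xi=X\xi+Y\eta$, where $Y\ge0$, $\eta\perp\xi$ and $\|\eta\|=\|\xi\|$. Since $k-h=\gamma^2-\alpha^2$,
$$\Delta u=(X-\alpha^2)\xi+Y\eta,\qquad \Delta v=(\gamma^2-X)\xi-Y\eta.$$
Put $F=(X-\alpha^2)(X-\gamma^2)+Y^2$. By Lagrange's identity, (3.6) reads
$$F\le\frac{2\alpha\gamma}{\alpha^2+\gamma^2}\sqrt{F^2+(\gamma^2-\alpha^2)^2Y^2}.$$
This implies $F\le2\alpha\gamma Y$: the case $F\le0$ is immediate, and otherwise we square both sides. With $r=(\alpha^2+\gamma^2)/2$, the resulting inequality is
$$(X-r)^2+(Y-\alpha\gamma)^2\le r^2.$$
Hence $X\ge0$, so $\tilde A$ is $\rho$-monotone. Also
$$\sqrt{X^2+Y^2}\le r+\sqrt{r^2+\alpha^2\gamma^2}\le2r+\frac{\alpha^2\gamma^2}{2r}\le\gamma^2+2\alpha^2.$$
Thus $\tilde A$ has Lipschitz constant at most $\rho+k+\beta^2+2\alpha^2$. The definition of $k$ gives (a).

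**Step 4.** *Proof of (b) and of the consequences.*

Take $z=c$ and $w=m+i\sqrt{s^2-m^2}$. Both numbers satisfy $|\zeta|\le s$ and $\operatorname{Re}\zeta+\mu|\zeta|^2=\nu$. Hence $A_{z,w}$ belongs to the class, and (b) follows from (2.1).

By (a) and (b), the best constant differs from $(s^2-m^2)/(\alpha+\beta)^2$ by at most $7\nu$. This quotient is at least $(s^2-\nu^2)/(4\nu)$. Moreover $m\le\nu$, and since $\mu s^2\le\nu-\rho$,
$$0\le(\nu-\rho)-\alpha^2=\mu c^2\le\frac{\nu^2}{s^2}(\nu-\rho).$$
These estimates give (1.3). If $m=0$, then $\rho=\beta=0$ and $K_0=s^2/c=1/\mu+c$, which gives the last assertion. ∎

The domains in [10], and in the definitions of [5], are closed and convex. This restriction does not improve the leading term.

**Theorem 3.3.** *For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $0<\mu s^2\le\nu\le\delta s$, then there are a compact convex set $C\subset\mathbb C$ and a relaxed $(\mu,\nu)$-cocoercive, $s$-Lipschitz mapping $A:C\to\mathbb C$ such that, for $0\le\rho\le m$, every $\rho$-monotone extension of $A$ to $H$ has Lipschitz constant at least*
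$$(1-\varepsilon)\frac{s^2}{(\sqrt{\nu-\rho}+\sqrt{m-\rho}\,)^2}.$$

*Proof.* By scaling, let $s=1$, so that $\mu\le\nu\le\delta$. We take $\delta\le1/2$. Fix a small $r>0$, and put
$$g(x)=\sqrt{x^2+r^2}-r,\qquad \lambda=g(1),\qquad \nu'=\frac{\nu}{1-\mu}.$$
Define the compact convex set
$$C=\{\zeta=x+iy:\ |x|\le1,\ -\mu\lambda\le y\le-\mu g(x)\}.$$
On $C$ put $\eta=-y-\mu g(x)\in[0,\mu]$ and
$$F\zeta=\eta\,g'(x)+ig(x),\qquad A=\nu'I+F.$$

For $\zeta_1,\zeta_2\in C$, convexity of $g$ gives
$$\langle\Delta F,\Delta\zeta\rangle=\eta_1\big(g'(x_1)\Delta x-\Delta g\big)+\eta_2\big(\Delta g-g'(x_2)\Delta x\big)-\mu(\Delta g)^2\ge-\mu(\Delta g)^2.$$
Since $|\Delta g|\le|\Delta x|$, we also have
$$|\Delta A|^2\ge(\Delta g+\nu'\Delta y)^2\ge(\Delta g)^2-\nu'|\Delta\zeta|^2.$$
Therefore $\langle\Delta A,\Delta\zeta\rangle+\mu|\Delta A|^2\ge\nu|\Delta\zeta|^2$. The Jacobian matrix of $A$ is
$$\nu'I+\begin{pmatrix}\eta g''-\mu (g')^2&-g'\\ g'&0\end{pmatrix},$$
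and its norm is at most $g'(1)+\delta(3+1/r)$. Since $g'(1)<1$ and $C$ is convex, $A$ is $1$-Lipschitz once $\delta$ is small in terms of $r$.

Now $A0=0$, and $A\zeta_\pm=\nu'\zeta_\pm+i\lambda$ at $\zeta_\pm=\pm1-i\mu\lambda$. After points and values are divided by $i\lambda$, which changes no monotonicity or Lipschitz constant, these data are $A_{z,w}$ with
$$z=\nu',\qquad w=\nu'+\frac{i\lambda}{1-i\mu\lambda}.$$
Here $\operatorname{Im}w\ge\lambda/(1+\delta^2)$.

Put $\omega=1-\lambda^2+3\delta$ and $D=(\sqrt{\nu-\rho}+\sqrt{m-\rho})^2\le4\delta$. The numbers $\alpha^2$ and $\beta^2$ of Lemma 2.3 exceed $\nu-\rho$ and $m-\rho$, respectively, by at most $\omega\mu\le\omega(\nu-\rho)$. Hence $(\alpha+\beta)^2\le(1+2\sqrt\omega)^2D$. Also $\beta(\alpha-\beta)\le\alpha^2/4\le\delta$. By (2.1), the Lipschitz constant $L$ of any $\rho$-monotone extension satisfies
$$LD\ge\frac{\lambda^2}{(1+\delta^2)^2(1+2\sqrt\omega)^2}-4\delta^2.$$
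The right side exceeds $1-\varepsilon$ if first $r$ and then $\delta$ are chosen small enough. ∎

We now ask that the extension itself satisfy the hypothesis of [5].

**Corollary 3.4.** *Let $\mu,\nu,s>0$ with $0<m<s$, and put $r^*=r^*(\mu,\nu,s)$. Every relaxed $(\mu,\nu)$-cocoercive, $s$-Lipschitz mapping on a subset of $H$ has a relaxed $(\mu',\nu')$-cocoercive, $s'$-Lipschitz extension with*
$$r^*(\mu',\nu',s')\ge\frac1{200}\Big(\frac cs\Big)^2r^*.$$
*For the mapping in Theorem 3.2(b), every extension of this type satisfies*
$$r^*(\mu',\nu',s')\le25\Big(\frac cs\Big)^2r^*.$$

*Proof.* Theorem 3.2(a) with $\rho=m/2$ gives an extension with Lipschitz constant at most $2s^2/c+7c\le9s^2/c=:s'$. It is relaxed $(\mu',m/2)$-cocoercive for every $\mu'>0$. As $\mu'\to0$, its bound (1.2) tends to $(c/s)^2r^*/162$. This proves the first assertion.

For the second we may assume $m'=\nu'-\mu's'^2>0$. The extension is $m'$-monotone and its scaled relative graph contains $m+i\sqrt{s^2-m^2}$. Hence $m'\le m$ and $s'\ge s$. By (2.2), $4cs'\ge s^2-c^2$. Adding $cs'\ge c^2$ gives $s'\ge s^2/(5c)$, and the assertion follows. ∎

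At the endpoint, monotone Lipschitz extensions exist by Theorem 3.2, but the hypothesis that produces them may be lost.

**Theorem 3.5.** *Let $t>0$. The three-point mapping $A_{t,it}$ is $t$-Lipschitz and relaxed $(\mu,\mu t^2)$-cocoercive for every $\mu>0$. No extension of it to $H$ satisfies (1.4), whatever the constants. In particular, it has no relaxed $(\mu',\nu')$-cocoercive, $s'$-Lipschitz extension with $\nu'\ge\mu's'^2$.*

*Proof.* The first assertion follows from $\mathcal G(A_{t,it})=\{t,it,-it\}$. Suppose that an extension $\tilde A$ satisfies (1.4) with constants $\mu',t'$. The pair $0,x_1$ forces $t'=t$, and $\tilde A$ is continuous by (3.3). Let
$$Z=\{x\in\mathbb C:\ \tilde Ax=itx\}.$$
This closed set contains $0$ and $x_1$, but not $x_2$.

For $y\in\mathbb C$ put $e=\tilde Ay-ity$. For every $x\in Z$, (1.4) gives
$$\langle e,y-x\rangle\ge\mu'\,\big|\,\|e\|^2+2t\langle e,i(y-x)\rangle\big|. \tag{3.7}$$
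For fixed $y$, the points $x$ satisfying (3.7) form a convex set. If $y$ lies in the convex hull of $Z$, we may therefore take $x=y$ and obtain $e=0$. So $Z$ is convex.

Let $x\ne x'$ be points of $Z$ with midpoint $p$. Adding (3.7) for these two points, and using that both left sides are nonnegative, we get
$$2\langle e,y-p\rangle\ge\max\big\{|\langle e,x-x'\rangle|,\ 2\mu't\,|\langle e,i(x-x')\rangle|\big\}.$$
Let $e_0$ be the projection of $e$ onto $\mathbb C$, and put $\theta=(2+1/(\mu't))^{-1}$. Then
$$\theta\,|e_0|\,|x-x'|\le|e_0|\,|y-p|.$$
If $|y-p|<\theta|x-x'|$, this forces $e_0=0$, and then $e=0$ by (3.7). Thus $Z$ contains the open disc with center $p$ and radius $\theta|x-x'|$.

So $Z$ is a proper closed convex subset of $\mathbb C$ with nonempty interior. Its boundary is locally the graph of a convex function $\varphi$, which is differentiable at some point $a$. The chord joining the graph points over $a-\varepsilon$ and $a+\varepsilon$ has length at least $2\varepsilon$, and its midpoint is at distance $o(\varepsilon)$ from $(a,\varphi(a))$. By the disc property, this boundary point is interior to $Z$, a contradiction. ∎

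**Remark 1.** Corollary 3.4 and Theorem 3.5 limit what the hypothesis of [5] can certify after extension. They are not lower bounds for the iteration itself. For $m>0$, the estimates in [5] use only the implied cocoercivity, which extends without loss by Theorem 1.1.

**Remark 2.** We do not claim that the factors $4$ and $6$ in (3.1), or the coefficients of the additive terms in Theorem 3.2, are optimal.
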